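\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\meas}{\mathsf{Meas}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hS}{\widehat S}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\aroot}{\mathcal{A}_{\sf root}}
\newcommand{\aproj}{\mathcal{A}_{\sf proj}}
\newcommand{\ares}{\mathcal{A}_{\sf reserve}}

\title{The Price of Monotonicity for Private AdaGrad Pre-conditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of the matrix behind the AdaGrad pre-conditioner, $S_t=\sum_{i\le t}\nabla_i\nabla_i^\top$, when the releases must increase in the positive semidefinite order, as $S_t$ does. Every pre-conditioner accumulated from privatized gradients obeys this constraint. Suppose that $B$ batches of $n$ records are used for $m$ consecutive steps each, and put $T=mB$ and $s=m/(n\sqrt\rho)$. Without the constraint, $\rho$-concentrated differential privacy permits error $\widetilde O(s)$. With it, we show that in every fixed dimension $p\ge2$, for $\rho\le1/16$, the optimal error is
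\[
\widetilde\Theta\big(\min\{T,\ s\sqrt B,\ (Ts^2)^{1/3},\ sn\}\big)
\]
whenever this minimum is at least one. Monotonicity costs nothing for scalar accumulators, but for $2\times2$ matrices it can raise the error from polylogarithmic to $\Omega(T^{1/3})$. The three nontrivial terms are attained by three polynomial-time algorithms, and their minimum is at most the square root of the error of the usual construction from noisy gradients.

We also show that the price disappears if the trace of the pre-conditioner may grow by a constant factor, which is enough for AdaGrad's regret bound.
\end{abstract}

\section{Introduction}

AdaGrad \cite{DHS11,MS10} rescales its steps by the pre-conditioner $G_t=S_t^{1/2}$, where the \emph{accumulator} $S_t$ sums the outer products of all gradients seen so far. In private learning this matrix needs protection, just as the gradients do.

Kairouz, Ribero, Rush and Thakurta \cite{KRRT20} contrast two ways of providing it. The usual way is to accumulate noisy gradients. Each step then adds the variance of the noise, and a bias builds up. They propose instead to accumulate clean gradients and perturb the pre-conditioner with a zero-mean symmetric matrix. This removes the bias, but the released matrices no longer increase. The loss matters in their own analysis, which bounds the largest singular value of the difference of consecutive pre-conditioners by its trace \cite[Appendix B.2]{KRRT20}. That step is valid for increasing sequences and can fail under independent noise. More generally, only an increasing accumulator can be presented as a stream of gradients to an algorithm that expects one.

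In this paper we ask whether one has to choose. \emph{Is the bias a defect of one estimator, or must every increasing private accumulator be inaccurate?} For scalars there is no conflict, because the running maximum of noisy estimates of an increasing sequence is as accurate as the estimates. Matrices have no maximum in the semidefinite order. We show that this creates a real conflict, and we determine its size.

\subsection{Problem Definition}

A data set $D$ consists of $B$ batches of $n$ records. A public schedule activates one batch at each of $T=mB$ steps, and activates each batch $m$ times. The \emph{consecutive} schedule finishes one batch before starting the next. The \emph{cyclic} schedule makes $m$ passes through the batches in the same order. Full-batch training, as in \cite{KRRT20}, is the case $B=1$, and single-pass training is the case $m=1$.

At step $t$ each active record reveals a vector in the unit ball of $\mathbb R^p$, its current gradient. Nothing else is assumed about these vectors. Their average is $\nabla_t$, and $S_t=\sum_{i\le t}\nabla_i\nabla_i^\top$. Two data sets are neighbors if they differ in the vectors of one record.

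An online mechanism $\mathcal A$ outputs a symmetric matrix $\hS_t$ after step $t$. It is \emph{monotone} if always $0=\hS_0\preceq\hS_1\preceq\dots\preceq\hS_T$. We measure its error in the trace norm:
\[
\err(\mathcal A)=\sup_D\ \E\max_{t\le T}\|\hS_t-S_t\|_1 .
\]
Throughout,
\begin{equation}\label{eq:rate}
s=\frac{m}{n\sqrt\rho},\qquad \Psi=\min\big\{T,\ s\sqrt B,\ (Ts^2)^{1/3},\ sn\big\},
\end{equation}
where $\rho$ is the parameter of zero-concentrated differential privacy (zCDP). If the gradients lie in a public subspace, $p$ may be taken to be its dimension. Fixed $p$ is therefore the constant-rank regime of \cite{KRRT20}.

\subsection{Our Contributions}

There are two baselines. Tree aggregation has error $\widetilde O(s)$ for fixed $p$, but is not monotone. Accumulating gradients with independent Gaussian noise is monotone, but the noise has variance $2m/(\rho n^2)$ per coordinate, so the final bias is $2s^2B\cdot I$.

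\mypar{The optimal monotone error} Our main result locates the answer between these baselines.

\begin{thm}[Informal version of Theorems~\ref{thm:upper} and \ref{thm:lower}]
Fix $p\ge2$. For the consecutive schedule, $\rho\le1/16$ and $\Psi\ge1$, the least error of a monotone $\rho$-zCDP mechanism is $\widetilde\Theta(\Psi)$.
\end{thm}

When $\rho n^2\ge1$, the price of monotonicity $\Psi/s$ has three regimes.
\begin{itemize}
\item For $B\le\rho n^2$ it is $\sqrt B$. The error of the usual construction can be reduced to its square root, and no further.
\item For $\rho n^2\le B\le n^2/\sqrt\rho$ it is $(Bn\sqrt\rho)^{1/3}$.
\item For larger $B$ it is $n$. The error stops growing polynomially with $B$, but the whole benefit of averaging over a batch is lost.
\end{itemize}
The upper bounds hold for every schedule. They can be realized by publishing one synthetic gradient of norm at most one per step (Lemma~\ref{lem:synthetic}).

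\mypar{An exponential separation} Taking $n=m$ makes $s$ independent of $T$.

\begin{cor}[Informal version of Corollary~\ref{cor:sep}]
In dimension two, at a constant privacy level, there are batch sizes for which unconstrained release has error $O(\log^2T)$ and monotone release has error $\Omega(T^{1/3})$. This holds even for linear losses and $(\varepsilon,\delta)$-differential privacy. Under zCDP, the cyclic schedule gives a similar separation with $\Omega(T^{1/5})$.
\end{cor}

\mypar{Regret does not pay the price} Given any estimates of $G_t$ with operator norm error $\lambda$, a one-line filter produces increasing pre-conditioners whose total regret is $O(\tr(G_T)+\lambda)$ on a set of unit diameter (Theorem~\ref{thm:regret}). This supplies the monotonicity needed in \cite{KRRT20}, without their lower bound on the nonzero eigenvalues of $G_t$.

\subsection{Techniques}

\paragraph{Lower bound.} We let the direction of the gradient perform a slow random walk. Each turn is caused by so few records that a private mechanism cannot tell which way it went until the next turn. The mechanism must keep adding mass in the meantime, and some of it lands orthogonally to the true gradient. Monotonicity prevents it from taking that mass back. We measure the error along the moving orthogonal direction and show that these losses add up.

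\paragraph{Upper bounds.} The first algorithm perturbs square roots, as in \cite{KRRT20}, but does so on disjoint blocks and sums the squares. The second occasionally projects a tree estimate onto the matrices that dominate the current output. Both lose a little on every block. The third avoids this by shaping its noise to the data and withholding a positive semidefinite \emph{reserve} of the same shape. Later corrections are paid out of the reserve, so they never decrease the output.

\subsection{Other Related Work}

Tree aggregation is due to \cite{DNPR10,CSS11}. It was applied to sums of outer products in \cite{DTTZ14,SS18}. The bias of squared noisy gradients is corrected by subtraction in \cite{TSL24}. Kalinin, Upadhyay and Lampert \cite{KUL25} compare this approach with direct unbiased release of second moments, also under correlated noise. The debiased and direct estimators are not monotone. We know of no earlier lower bound that exploits semidefinite monotonicity.

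Scalar counters can be made consistent at no cost \cite{CSS11}, and monotonized counters underlie the longitudinal synthetic data of \cite{BGNZ24}. Online synthetic data in Wasserstein distance is studied in \cite{HVZ24}. The polynomial lower bounds of \cite{JRSS23} for continual release concern nonlinear statistics in growing dimension. In our separation the dimension is two and the statistic itself is easy to release.

The closest geometric precedent is Rote's pursuit game \cite{Rote03}, a version of which became Problem~3 of the 2017 International Mathematical Olympiad. A pursuer with imprecise observations falls behind an equally fast evader at a cube-root rate. The idea of a second-order loss from an unseen turn comes from there. That evader reacts to the pursuer and controls the observation errors. Ours is oblivious, and faces a mechanism that sees the data exactly and is limited only by privacy.

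The inner loop of our third algorithm is a variant of iterative private pre-conditioning \cite{KLSU19,CLRS25}. The new part of that algorithm is the passing of reserves up the tree.

\subsection{Notation}

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the trace, Frobenius and operator norms, and $\langle X,Y\rangle=\tr(XY)$ for symmetric $X,Y$. The positive and negative parts of $X$ are $[X]_+,[X]_-\succeq0$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2pT)$.

The dyadic intervals in $[T]$ form $h=1+\lfloor\log_2T\rfloor$ levels, with singletons at level $0$. There are fewer than $2T$ of them. The maximal ones inside $[t]$ form a partition $\mathcal D(t)$ with at most $h$ parts. For an interval $J$, put $S_J=\sum_{i\in J}\nabla_i\nabla_i^\top$.

\section{Background}

\paragraph{Matrices.} A matrix $W$ from the Gaussian orthogonal ensemble (GOE) is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Its density is proportional to $e^{-\|W\|_F^2/4}$, and $\E W^2=(p+1)I$. By \cite[Theorem II.11]{DS01},
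\begin{equation}\label{eq:goe}
\Pr\big(\|W\|_{op}>2\sqrt p+x\big)\le2e^{-x^2/4}\qquad(x\ge0).
\end{equation}
The Araki--Yamagami inequality \cite{AY81} says that, for matrices $X,Y$ of equal size,
\begin{equation}\label{eq:ay}
\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .
\end{equation}

\paragraph{Differential Privacy.} A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws $\pi,\pi'$ on neighbors satisfy $\pi(E)\le e^\varepsilon\pi'(E)+\delta$ for every event $E$. It is $\rho$-zCDP if their R\'enyi divergence of every order $\alpha>1$ is at most $\alpha\rho$. We use the following facts from \cite{BS16}.
\begin{itemize}
\item \emph{Conversion.} $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.
\item \emph{Group privacy.} On data sets differing in $z$ records, the output laws have KL divergence at most $\rho z^2$.
\item \emph{Gaussian composition.} Suppose we successively release $F_i+\sigma W_i$ with independent GOE matrices $W_i$. Suppose that for each pair of neighbors there are numbers $z_i$ such that $\|F_i-F_i'\|_F\le z_i$ given any common history. The sequence is $\rho$-zCDP if always
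\begin{equation}\label{eq:comp}
\textstyle\sum_i z_i^2\le4\sigma^2\rho .
\end{equation}
\end{itemize}
Since the last fact conditions on the history, our upper bounds also apply when gradients are evaluated at iterates computed from earlier releases.

\paragraph{Tree aggregation.} Release $S_J+\sigma W_J$ for every dyadic $J$, with $\sigma^2=4hs^2$, and let $\widetilde S_t$ be the sum of the releases over $\mathcal D(t)$. One record moves each of $m$ outer products by at most $4/n$ in Frobenius norm. Each level thus contributes at most $16m^2/n^2$ to \eqref{eq:comp}, and the mechanism is $\rho$-zCDP. It satisfies
\begin{equation}\label{eq:tree}
\E\|\widetilde S_t-S_t\|_F^2\le8h^2p^2s^2,
\end{equation}
and by \eqref{eq:goe} its error is $O(p^{3/2}sh^2)$.

Conversely, for $\rho\le1/16$ every mechanism has error $\Omega(\min\{s,T\})$. To see this, let all vectors equal $e_1$, and then set those of $z=\min\{nB,\lfloor1/(4\sqrt\rho)\rfloor\}$ records to zero. This moves $S_T$ by at least $zm/n$, while the two output laws have KL divergence at most $1/16$.

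\section{Analysis of Monotone Accumulators}

In this section we give one algorithm for each nontrivial term of \eqref{eq:rate}. The term $T$ is attained by always returning zero.

\subsection{Algorithm Description}

\mypar{Noisy roots ($\aroot$)} Put $\sigma^2=2m/(\rho n^2)$ and cut time into blocks of length $\tau=\lceil\sigma\sqrt{p(p+1)T}\rceil$. When a block $J$ is complete, add $(S_J^{1/2}+\sigma W_J)^2$ to the output.

\mypar{Projected tree ($\aproj$)} Run tree aggregation and put $\tau=\lceil2p(Ts^2h^2)^{1/3}\rceil$. When $\tau$ divides $t$, set $\hS_t=\hS_{t-1}+[\widetilde S_t-\hS_{t-1}]_+$. At other steps leave the output unchanged.

\mypar{Tree with reserves ($\ares$)} For positive definite $P$ and $N$, define a clipping factor and a shaped measurement by
\[
\chi_P(x)=\frac1{\max\{1,x^\top P^{-1}x\}},\qquad \meas(M,N)=M+\sigma N^{1/2}WN^{1/2},
\]
with a fresh GOE matrix at each call. For a failure probability $\beta$, Algorithm~\ref{alg:reserve} uses the parameters
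\begin{gather*}
\gamma=\frac1{pT},\qquad R=1+\lceil\log_2(pT)\rceil,\qquad \sigma^2=\frac{h(R+1)m^2}{2\rho},\qquad \nu=2\sigma\Big(\sqrt p+\sqrt{\ln(8TR/\beta)}\Big),\\
\xi=\frac1{2h},\qquad c=4\nu h,\qquad c_j=\nu\big(4(h-j)-3\big),\qquad \Lambda=2cR .
\end{gather*}
The halves of a dyadic interval $J$ are $J'$ and $J''$. For a singleton, all matrices indexed by its halves are zero.

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1$ \KwTo $T$}{
 $w_t\gets0$\;
 \For{each dyadic $J$ ending at $t$, in increasing order of its level $j$}{
  Put $x_i=\sqrt{1-w_i}\,\nabla_i$ for $i\in J$, and define $A_J(P)=\sum_{i\in J}\chi_P(x_i)x_ix_i^\top$\;
  $P^{(0)}\gets\gamma I$\;
  \lFor{$r=0$ \KwTo $R-1$}{$P^{(r+1)}\gets P^{(r)}+\Lambda^{-1}\big[\meas(A_J(P^{(r)}),P^{(r)})+\nu P^{(r)}\big]_+$}
  $P_J\gets P^{(R)}$, and $w_i\gets w_i+(1-w_i)\chi_{P_J}(x_i)$ for $i\in J$\;
  $M_J\gets\sum_{i\in J}w_i\nabla_i\nabla_i^\top$\;
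  $N_J\gets\big((1-\xi)(N_{J'}+N_{J''}+P_J)^{-1}+\xi I\big)^{-1}$\;
  $L_J\gets\meas(M_J,N_J)-c_jN_J$\;
 }
 Output $\hS_t=\sum_{\text{dyadic }J\subseteq[t]}[L_J-L_{J'}-L_{J''}]_+$\;
}
\caption{Tree with reserves ($\ares$)}\label{alg:reserve}
\end{algorithm}

\subsection{Error Analysis}

\begin{thm}[Appendix~\ref{app:upper}]\label{thm:upper}
For every schedule, the three algorithms are monotone and $\rho$-zCDP. Moreover:
\begin{enumerate}
\item[(i)] $\err(\aroot)\le12ps\sqrt B$.
\item[(ii)] $\err(\aproj)\le4p(Ts^2h^2)^{1/3}$.
\item[(iii)] If $\operatorname{rank}(S_T)\le k$, where $k\ge1$ need not be known, then with probability at least $1-\beta$ the outputs of $\ares$ satisfy
\[
\max_t\|\hS_t-S_t\|_1\le64\nu kh^2R=O\Big(sn\cdot k\sqrt{p+\log(T/\beta)}\,\log^4(2pT)\Big).
\]
\end{enumerate}
Consequently, for fixed $p$ and $\rho\le1/16$, some monotone $\rho$-zCDP mechanism has error $\widetilde O(\Psi)$.
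\end{thm}

\begin{remark}[Appendix~\ref{app:rank}]\label{rem:rank}
For $n=m=1$, part (iii) is also optimal in $k$ and $p$, up to logarithms. If $p\ge4$, $k\le p$, $\rho\le1/16$ and $T\ge k\sqrt{p/\rho}$, even a single release of $S_T$ has expected error $\Omega(k\sqrt{p/\rho})$ on some stream of rank at most $k$.
\end{remark}

Any stream of private vectors defines a monotone mechanism. The next lemma gives a converse.

\begin{lem}[Appendix~\ref{app:synthetic}]\label{lem:synthetic}
From monotone outputs $\hS_t$ one can compute online vectors $y_t$ with $\|y_t\|_2\le1$ and
\[
\max_t\Big\|\sum_{i\le t}y_iy_i^\top-S_t\Big\|_1\le4\max_t\|\hS_t-S_t\|_1+\operatorname{rank}(S_T).
\]
\end{lem}

\subsection{Proof sketch}

Blocks of length $\tau$ delay at most $\tau$ units of trace. For fixed $p$, the squared noise in $\aroot$ contributes $O(s^2B/\tau)$. In $\aproj$, each projection increases the \emph{squared} error by at most the squared error of the tree, for a total error of $\widetilde O(s\sqrt{T/\tau})$. Balancing these terms against $\tau$ gives (i) and (ii).

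For (iii), we want the lower estimates $L_J$ to be superadditive. The reserves of $J'$ and $J''$ must pay for the noise in three measurements and for the reserve $c_jN_J$ of their parent. The shape $N_J$ is bounded by $I/\xi$ and still dominates every weighted gradient in $J$. It exceeds the sum of its ingredients by a factor of at most $1/(1-\xi)$, which the decreasing coefficients $c_j$ absorb. The new ingredient $P_J$ is paid for by the gradient mass that it newly covers.

\section{Lower Bounds for Monotone Accumulators}

\subsection{Hiding the turns of the gradient}

The following lemma applies to every schedule. Its hard instances are fixed in advance, and it bounds the operator norm error at a single time.

\begin{lem}[Appendix~\ref{app:pursuit}]\label{lem:pursuit}
Let $p\ge2$ and $r\in[n]$. Choose $K$ disjoint time intervals, called windows, of $\tau$ steps each. Suppose they can be partitioned into groups of $q$ windows, where each group uses at most $a$ batches and $16\rho a^2r^2\le q$. Then for every monotone $\rho$-zCDP mechanism there are a data set and a time $t$ with
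\[
\E\|\hS_t-S_t\|_{op}\ge\frac1{32}\min\Big\{\tau,\ \frac{K\tau r^2}{n^2}\Big\}.
\]
\end{lem}

\begin{thm}[Appendix~\ref{app:lower}]\label{thm:lower}
Let $p\ge2$, $\rho\le1/16$ and $\Psi\ge1$, and use the consecutive schedule. For every monotone $\rho$-zCDP mechanism there are a data set and a time $t$ with $\E\|\hS_t-S_t\|_{op}\ge2^{-13}\Psi$.
\end{thm}

\begin{cor}[Appendix~\ref{app:sep}]\label{cor:sep}
Let $p\ge2$ and let $\tau$ be a positive integer.
\begin{enumerate}
\item[(i)] Use the consecutive schedule with $n=m=\tau$ and $B=\tau^2$. If $\varepsilon+\delta\le1/2$, every monotone $(\varepsilon,\delta)$-differentially private mechanism has error at least $T^{1/3}/32$. This holds even if each record has a constant gradient.
\item[(ii)] Use the cyclic schedule with $n=m=\tau^2$ and $B=\tau^3$. If $\rho\le1/16$, every monotone $\rho$-zCDP mechanism has error at least $T^{1/5}/32$.
\end{enumerate}
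\end{cor}

In both cases $s=\rho^{-1/2}$, so tree aggregation has error $O(\log^2T)$ for fixed dimension and privacy parameters.

\subsection{Discussion: Small Violations of Monotonicity do not Help}

Any mechanism becomes monotone when each increment is replaced by its positive part. Under the hypotheses of Theorem~\ref{thm:lower}, \emph{every} $\rho$-zCDP mechanism therefore has a data set on which
\[
\E\max_t\|\hS_t-S_t\|_1+\E\sum_t\tr[\hS_t-\hS_{t-1}]_-\ \ge\ 2^{-13}\Psi .
\]
An accumulator with error much smaller than $\Psi$ must retract a total mass of order $\Psi$.

\section{Interlude: Monotonicity is Free for Regret}

AdaGrad's analysis tolerates a constant factor in the trace of the pre-conditioner. With this much slack, post-processing is enough.

\begin{thm}[Appendix~\ref{app:regret}]\label{thm:regret}
Let $\lambda>0$, and let symmetric estimates satisfy $\|\widetilde G_t-G_t\|_{op}\le\lambda$ for all $t$. Define
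\[
U_0=0,\qquad U_t=U_{t-1}+[\widetilde G_t-3\lambda I-U_{t-1}]_+,\qquad H_t=U_t+5\lambda I .
\]
Then $H_t$ is increasing, $H_t\succeq G_t+\lambda I$, and $\tr(U_T)\le2\tr(G_T)$.

Let $\mathcal C$ be closed and convex with diameter $C$, and let $\theta_1\in\mathcal C$. Let $\theta_{t+1}$ be the projection of $\theta_t-CH_t^{-1}(\nabla_t+b_t)$ onto $\mathcal C$ in the norm $\|x\|_{H_t}=(x^\top H_tx)^{1/2}$. Here $b_t\sim\mathcal N(0,\sigma_b^2I)$ is drawn afresh after $\nabla_t$ and $H_t$, and $\sigma_b\sqrt{pT}\le\lambda$. Then for every fixed $\theta^*\in\mathcal C$,
\[
\E\sum_{t\le T}\langle\nabla_t,\theta_t-\theta^*\rangle\le C\big(2\,\E\tr(G_T)+3\lambda\big).
\]
\end{thm}

With the full-batch noise levels of \cite{KRRT20}, the bound on $\widetilde G_t-G_t$ holds with high probability for $\lambda=\widetilde O(T\sqrt{p/\rho}/n)$. The resulting excess risk is also available from scalar step sizes. The point of the theorem is that the full matrix can be perturbed arbitrarily within $\lambda$.

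\section{Discussion}

Part of the error of a pre-conditioner built from private gradients is unavoidable. In the range of our theorems, monotonicity costs only logarithmic factors when there is one batch, or one record per batch. Its cost is polynomial when there are many large batches.

Three gaps remain. Our bounds need not match when $\Psi<1$, where the error is below the contribution of one unit gradient. We have not determined the exact rate for the cyclic schedule, or the dependence on $p$ for general $n$ and $m$. Finally, our lower bounds measure error on $S_t$. They do not determine the optimal error on $G_t$, and they imply no lower bound on excess risk.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each algorithm only adds positive semidefinite matrices, so each is monotone. In the privacy proofs, $m_J$ is the number of steps in $J$ at which the changed record is active. Over disjoint intervals, these numbers sum to at most $m$.

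\subsection{First term: $s\sqrt B$}

The changed record moves each affected gradient by at most $2/n$. Apply \eqref{eq:ay} to the matrices whose columns are the gradients in $J$. It shows that $S_J^{1/2}$ moves by at most $\sqrt{8m_J}/n$. The squares sum to at most $8m/n^2=4\sigma^2\rho$, which gives \eqref{eq:comp}.

Put $x=\sigma\sqrt{p(p+1)T}\le2ps\sqrt B$, so that $\tau=\lceil x\rceil$. The error has three parts. The unfinished block contributes at most $\tau-1\le x$. The terms $\sigma^2W_J^2$ have expected total trace at most $\sigma^2p(p+1)T/\tau\le x$. The terms $\sigma(S_J^{1/2}W_J+W_JS_J^{1/2})$ are martingale differences, and their expected squared Frobenius norms sum to at most
\[
4\sigma^2(p+1)\,\E\sum_J\tr(S_J)\le4\sigma^2(p+1)T .
\]
By Doob's $L^2$ inequality and $\|\cdot\|_1\le\sqrt p\|\cdot\|_F$, the largest partial sum has expected trace norm at most $4x$. The total is at most $6x$.

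\subsection{Second term: $(Ts^2)^{1/3}$}

Privacy follows by post-processing. Put $X_j=\hS_{j\tau}-S_{j\tau}$ and $Z_j=\widetilde S_{j\tau}-S_{j\tau}$. The matrix
\[
X_j-Z_j=[\widetilde S_{j\tau}-\hS_{(j-1)\tau}]_-
\]
is positive semidefinite and orthogonal to the increment of $\hS$. Its inner product with the increment of $S$ is nonnegative. Hence $V=X_j-X_{j-1}$ satisfies $\langle X_j-Z_j,V\rangle\le0$, and
\[
\|X_j\|_F^2-\|X_{j-1}\|_F^2=2\langle X_j,V\rangle-\|V\|_F^2\le2\langle Z_j,V\rangle-\|V\|_F^2\le\|Z_j\|_F^2 .
\]
Put $x=2p(Ts^2h^2)^{1/3}$. Summing and using \eqref{eq:tree} gives $\E\max_j\|X_j\|_1\le\sqrt{8p^3h^2s^2T/\tau}\le x$. The unfinished block adds at most $\tau-1\le x$.

\subsection{Third term: $sn$}

\mypar{Privacy} All the matrices $P^{(r)}$ and $N_J$ are positive definite and are functions of earlier measurements. Recall that $yy^\top\preceq N$ is equivalent to $y^\top N^{-1}y\le1$. In particular, $\chi_P(x)xx^\top\preceq P$. We claim that after $J$ is processed,
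\begin{equation}\label{eq:cover}
w_i\nabla_i\nabla_i^\top\preceq N_J\qquad(i\in J).
\end{equation}
Put $Q_J=N_{J'}+N_{J''}+P_J$. By induction the old weighted outer product is at most $N_{J'}+N_{J''}$, and the added part is at most $P_J$. So $w_i\nabla_i^\top Q_J^{-1}\nabla_i\le1$. Also $w_i\|\nabla_i\|_2^2\le1$. Averaging these inequalities with weights $1-\xi$ and $\xi$ proves \eqref{eq:cover}.

Each measurement at $J$ is therefore a known linear image of $\sum_{i\in J}y_iy_i^\top+\sigma W$. Here $\|y_i\|_2\le1$, and $y_i$ depends only on $\nabla_i$ and earlier measurements. The changed record moves this sum by at most $\sqrt2\,m_J$. There are $h$ levels and $R+1$ measurements per interval, so the left side of \eqref{eq:comp} is at most $2m^2h(R+1)=4\sigma^2\rho$.

\mypar{The good event} There are at most $4TR$ measurements. By \eqref{eq:goe}, with probability at least $1-\beta$ they all satisfy
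\begin{equation}\label{eq:good}
-\nu N\preceq\meas(M,N)-M\preceq\nu N .
\end{equation}
We work on this event from now on.

\begin{lem}\label{lem:inner}
For every dyadic $J$, we have $cP_J\preceq A_J(P_J)+2c\gamma I$ and $\tr(S_J-M_J)\le\Lambda k$.
\end{lem}

\begin{proof}
Write $A=A_J$. This map is continuous and order preserving, and $A(\alpha P)\succeq\alpha A(P)$ for $0<\alpha\le1$. By \eqref{eq:good},
\begin{equation}\label{eq:step}
P^{(r)}+A(P^{(r)})/\Lambda\ \preceq\ P^{(r+1)}\ \preceq\ (1+2\nu/\Lambda)P^{(r)}+A(P^{(r)})/\Lambda .
\end{equation}
The iterates increase, so $A(P^{(r)})\preceq A(P_J)$. Also $(1+2\nu/\Lambda)^R\le e^{\nu/c}<2$. Iterating the upper bound gives $P_J\preceq2(\gamma I+RA(P_J)/\Lambda)$, which is the first claim.

For the second, iterate $P\mapsto\gamma I+A(P)/\Lambda$ from $\gamma I$. The sequence is increasing and bounded, so it converges to a fixed point $P^*$. We show by induction that
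\[
P^{(r)}\succeq\gamma I+\alpha_rA(P^*)/\Lambda,\qquad\alpha_r=\min\{1,2^{r-1}\gamma\}\qquad(1\le r\le R).
\]
For $r=1$ this follows from \eqref{eq:step} and $\chi_{\gamma I}(x_i)\ge\gamma$. If it holds for $r$, then $P^{(r)}\succeq\alpha_rP^*$. Hence $A(P^{(r)})\succeq\alpha_rA(P^*)$, and \eqref{eq:step} doubles the coefficient.

Since $\alpha_R=1$, we get $P_J\succeq P^*$. Therefore
\[
\tr(S_J-M_J)=\sum_{i\in J}\big(1-\chi_{P_J}(x_i)\big)\|x_i\|_2^2
\le\#\{i:x_i^\top(P^*)^{-1}x_i>1\}\le\tr\big((P^*)^{-1}A(P^*)\big)\le\Lambda k .
\]
The last step holds because $A(P^*)\preceq\Lambda P^*$ and $A(P^*)$ has rank at most $k$.
\end{proof}

\begin{lem}\label{lem:super}
For every dyadic $J$, we have $L_J-L_{J'}-L_{J''}\succeq-2c\gamma I$ and $\tr(N_J)\le2kh+8$.
\end{lem}

\begin{proof}
By definition, $N_J\preceq Q_J/(1-\xi)$ and $N_J\preceq2hI$. Let $j$ be the level of $J$ and put $d=c_j+3\nu=c_{j-1}-\nu$. Then $d\le c$, so $\xi d\le2\nu$ and $c_j+\nu\le(1-\xi)d$. Since $M_J=M_{J'}+M_{J''}+A_J(P_J)$, the bounds \eqref{eq:good} give
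\begin{align*}
L_J-L_{J'}-L_{J''}&\succeq A_J(P_J)+d(N_{J'}+N_{J''})-(c_j+\nu)N_J\\
&\succeq A_J(P_J)-dP_J\ \succeq\ -2c\gamma I,
\end{align*}
where the last step uses Lemma~\ref{lem:inner}.

Let $v$ be a unit vector in the kernel of $S_T$. Lemma~\ref{lem:inner} gives $v^\top P_Ev\le2\gamma$ for every dyadic $E$. Unrolling $N_J\preceq Q_J/(1-\xi)$ and using $(1-\xi)^{-h}\le2$ gives $N_J\preceq2\sum_{E\subseteq J}P_E$. Thus $v^\top N_Jv\le8T\gamma=8/p$. The kernel of $S_T$ contributes at most $8$ to the trace of $N_J$, and its range contributes at most $2kh$.
\end{proof}

\subsection{Putting these estimates together}

Without the positive parts, the output of $\ares$ would telescope to $\sum_{J\in\mathcal D(t)}L_J$. By Lemma~\ref{lem:super}, taking positive parts changes it by at most $2T\cdot2c\gamma p=4c$ in trace norm. Moreover, $\nu\le c_j\le c-\nu$, so \eqref{eq:good} gives $0\preceq M_J-L_J\preceq cN_J$. Also $M_J\preceq S_J$. Using both lemmas and $h\le R$, we obtain
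\[
\|\hS_t-S_t\|_1\le4c+h\big(\Lambda k+c(2kh+8)\big)\le16ckhR=64\nu kh^2R .
\]
This proves (iii).

To bound the expectation, take $k=p$ and $\beta=1/T$, and call this bound $x$. Freeze the output if its trace would exceed $2T$, so that the error is always at most $3T$. If $x\le T$, freezing never occurs on the good event, and the expected error is at most $x+3$. Otherwise it is at most $3x$. For fixed $p$ both are $\widetilde O(sn)$, because $sn\ge4$ when $\rho\le1/16$. Choosing the best of the three algorithms and the zero output gives error $\widetilde O(\Psi)$. \qed

\section{Proofs of the lower bounds}

\subsection{Lemma~\ref{lem:pursuit}}\label{app:pursuit}

\mypar{The instance} Put $\phi=r/n$ and mark $r$ records in every batch. Draw independent uniform signs $\zeta_1,\dots,\zeta_K$. Define orthonormal pairs by $(u_0,v_0)=(e_1,e_2)$ and
\[
u_j=\frac{u_{j-1}+\zeta_j\phi v_{j-1}}{\sqrt{1+\phi^2}},\qquad v_j=\frac{v_{j-1}-\zeta_j\phi u_{j-1}}{\sqrt{1+\phi^2}} .
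\]
Number the windows in time order. In window $j$, active marked records reveal $(u_{j-1}+\zeta_jv_{j-1})/\sqrt2$, and the other active records reveal $u_{j-1}/\sqrt2$. Outside the windows all vectors are zero. Call this data set $D(\zeta)$. Throughout window $j$,
\begin{equation}\label{eq:grad}
\langle\nabla_t,v_j\rangle=0,\qquad\langle\nabla_t,u_{j-1}\rangle^2=1/2 .
\end{equation}
Let $\calE$ be the maximum of $\E\|\hS_t-S_t\|_{op}$ over $t$ and over these finitely many data sets. We may assume it is finite. From now on expectations also include $\zeta$.

Let $t_j$ be the end of window $j$, with $t_0=0$, and let $Y_j$ list the outputs in $(t_{j-1},t_j]$. Put $\mathcal F_{j-1}=(\zeta_{<j},Y_{<j})$. The mechanism is online, so $\zeta_j$ is independent of $\mathcal F_{j-1}$. Let $\pi_j^\pm$ be the law of $Y_j$ given $\mathcal F_{j-1}$ and $\zeta_j=\pm1$. Put $d_j=\E\,\TV(\pi_j^+,\pi_j^-)$, where $\TV$ is total variation distance.

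\mypar{The turns are hidden} We claim that
\begin{equation}\label{eq:hidden}
\textstyle\sum_jd_j\le K/2 .
\end{equation}
Fix a group of windows. Form $D^0(\zeta)$ by making the marked records of its batches behave like unmarked ones. This changes at most $ar$ records. For each $\zeta$, the output laws on $D(\zeta)$ and $D^0(\zeta)$ thus have KL divergence at most $\rho a^2r^2\le q/16$.

For $j$ in the group, the part of $D^0(\zeta)$ revealed by time $t_j$ depends only on $\zeta_{<j}$. The conditional law $\pi_j^0$ of $Y_j$ given $Y_{<j}$ on this data set is therefore a function of $\mathcal F_{j-1}$. Apply the chain rule for KL divergence, discard the nonnegative terms outside the group, and average over $\zeta$. This gives
\[
\sum_{j\text{ in the group}}\kappa_j\le q/16,\qquad\text{where }\kappa_j=\E\,\mathrm{KL}(\pi_j^{\zeta_j}\,\|\,\pi_j^0).
\]
The triangle, Pinsker and Jensen inequalities give $d_j\le2\,\E\,\TV(\pi_j^{\zeta_j},\pi_j^0)\le\sqrt{2\kappa_j}$. The average of $d_j$ over the group is then at most $\sqrt{1/8}$, which proves \eqref{eq:hidden}. The rest of the proof uses privacy only through \eqref{eq:hidden}.

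\mypar{The error drifts upward} Put
\[
X_j=\hS_{t_j}-S_{t_j},\qquad\Delta_j=\hS_{t_j}-\hS_{t_{j-1}}\succeq0,\qquad\Phi_j=\E[v_j^\top X_jv_j],\qquad\omega=\frac{\phi^2}{1+\phi^2}.
\]
By \eqref{eq:grad},
\begin{equation}\label{eq:split}
\Phi_j=\E[v_j^\top X_{j-1}v_j]+\E[v_j^\top\Delta_jv_j].
\end{equation}
Condition on $\mathcal F_{j-1}$. Write $u=u_{j-1}$ and $v=v_{j-1}$, and let $v_\pm$ be the two possible values of $v_j$. Then
\begin{equation}\label{eq:avg}
\tfrac12(v_+v_+^\top+v_-v_-^\top)=(1-\omega)vv^\top+\omega uu^\top .
\end{equation}
Since $X_{j-1}$ is determined by $\mathcal F_{j-1}$, the first term of \eqref{eq:split} is at least $\Phi_{j-1}-2\omega\calE$.

For the second term, regard $f_\pm=v_\pm^\top\Delta_jv_\pm$ and $g=\min\{u^\top\Delta_ju,\tau/2\}$ as functions of $Y_j$. Monotonicity makes them nonnegative, and together with \eqref{eq:avg} it gives $(f_++f_-)/2\ge\omega g$. Let $\underline\pi$ be the minimum of the measures $\pi_j^+$ and $\pi_j^-$. The measure $(\pi_j^++\pi_j^-)/2-\underline\pi$ is nonnegative and has mass $\TV(\pi_j^+,\pi_j^-)$. Hence
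\begin{align*}
\E[v_j^\top\Delta_jv_j\mid\mathcal F_{j-1}]&=\tfrac12\int f_+\,d\pi_j^++\tfrac12\int f_-\,d\pi_j^-\ \ge\ \omega\int g\,d\underline\pi\\
&\ge\omega\Big(\E[g\mid\mathcal F_{j-1}]-\tfrac\tau2\TV(\pi_j^+,\pi_j^-)\Big).
\end{align*}
By \eqref{eq:grad}, $u^\top\Delta_ju=\tau/2+u^\top(X_j-X_{j-1})u$, so $\E g\ge\tau/2-2\calE$. Altogether,
\[
\Phi_j-\Phi_{j-1}\ge\omega\big(\tfrac\tau2(1-d_j)-4\calE\big).
\]
Summing from $\Phi_0=0$ and using \eqref{eq:hidden} gives $\calE\ge\Phi_K\ge K\omega(\tau/4-4\calE)$. So either $\calE\ge\tau/32$, or $\calE\ge K\omega\tau/8\ge K\tau\phi^2/16$. \qed

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

Put $\mu=1/(4\sqrt\rho)\ge1$. Then $s=4\mu m/n$, and the condition in Lemma~\ref{lem:pursuit} reads $ar\le\mu\sqrt q$. It suffices to find admissible parameters with
\[
\tau\ge\Psi/8,\qquad K\tau\ge T/2,\qquad Tr^2/n^2\ge\Psi/128 .
\]
The last inequality is immediate when $r=n$, since $\Psi\le T$. We repeatedly use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

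\mypar{Case $\Psi\le m$} Take $\tau=\lfloor\Psi\rfloor$. Place $q=\lfloor m/\tau\rfloor$ windows within the steps of each batch, and let them form one group. Then $a=1$ and $K\tau\ge T/2$. Take $r=\min\{n,\lfloor\mu\sqrt q\rfloor\}$. If $r<n$, then
\[
\frac{Tr^2}{n^2}\ge\frac{T\mu^2m}{8n^2\tau}=\frac{s^2B}{128\tau}\ge\frac\Psi{128}.
\]

\mypar{Case $\Psi>m$} Take $a=\max\{1,\lfloor\Psi/(4m)\rfloor\}$ and $\tau=am$, so that $\Psi/8\le\tau\le\Psi$. Since $\Psi\le sn=4\mu m$ and $\Psi\le T$, we have $a\le\min\{\mu,B\}$. Use $K=\lfloor B/a\rfloor$ windows of $a$ whole batches each, with $q=1$. Again $K\tau\ge T/2$. Take $r=\min\{n,\lfloor\mu/a\rfloor\}$. If $r<n$, then $r/n\ge\mu/(2an)=s/(8\tau)$. Hence $Tr^2/n^2\ge Ts^2/(64\tau^2)\ge\Psi/64$. \qed

\subsection{Corollary~\ref{cor:sep}}\label{app:sep}

For (i), use the instance of Appendix~\ref{app:pursuit} with one window per batch and $r=1$. Every record has a constant gradient. Given $\zeta_{<j}$, the two values of $\zeta_j$ produce inputs that differ in one record up to time $t_j$. Completing both by zeros makes them neighbors. The two laws of $Y_{\le j}$ are therefore within $1-e^{-\varepsilon}+\delta\le1/2$ in total variation. They have the same marginal on $Y_{<j}$, so this distance, averaged over $\zeta_{<j}$, equals $d_j$. Thus \eqref{eq:hidden} holds. Since $K\tau\phi^2=\tau=T^{1/3}$, the claim follows.

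For (ii), cut each pass into windows of length $\tau$, and group the windows that occupy the same position in their passes. Then $q=\tau^2$ and $a=\tau$, so $r=1$ is admissible. Finally, $K\tau/n^2=\tau=T^{1/5}$. \qed

\section{Proofs of the remaining statements}

\subsection{Remark~\ref{rem:rank}}\label{app:rank}

This is a standard information argument in the style of \cite{BS16}. Put $l=\min\{k,\lfloor p/4\rfloor\}$ and $z=\lfloor\sqrt{p/\rho}/4\rfloor$. Let the stream contain $z$ copies of each of $l$ independent uniform unit vectors $u_i$, followed by zeros. Let $\Pi$ project onto the eigenvectors of $\hS_T$ for its $l$ eigenvalues of largest modulus. Then $\Pi\hS_T$ is a best rank-$l$ approximation of $\hS_T$, so
\[
2\|\hS_T-S_T\|_1\ge\|S_T-\Pi\hS_T\|_1\ge\tr\big((I-\Pi)S_T\big)=z\sum_i\big(1-\|\Pi u_i\|_2^2\big).
\]
If the copies of $u_i$ are replaced by zeros, $\Pi$ becomes independent of $u_i$. Writing $u_i$ as the direction of a standard Gaussian vector and applying Jensen's inequality to its squared length, we then have $\E e^{p\|\Pi u_i\|_2^2/4}\le\E e^{\chi^2_l/4}=2^{l/2}$. The KL divergence from the original joint law to this one is at most $\rho z^2\le p/16$. The Donsker--Varadhan inequality gives, for the original stream,
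\[
\E\|\Pi u_i\|_2^2\le\frac4p\Big(\frac p{16}+\frac{l\ln2}2\Big)<\frac35 .
\]
The expected error is thus at least $zl/5=\Omega(k\sqrt{p/\rho})$. \qed

\subsection{Lemma~\ref{lem:synthetic}}\label{app:synthetic}

Maintain $V_t=\hS_t-\sum_{i\le t}y_iy_i^\top$. If $V_{t-1}+\hS_t-\hS_{t-1}$ has an eigenvalue of at least one, let $y_t$ be a corresponding unit eigenvector. Otherwise let $y_t=0$. Then $0\preceq V_t\preceq\hS_t$.

Put $\calE=\max_t\|\hS_t-S_t\|_1$ and $k=\operatorname{rank}(S_T)$. Given $t$, let $i\le t$ be the last time with $y_i=0$, or $0$ if there is none. Then $V_i\preceq I$, so the range of $S_T$ contributes at most $k$ to $\tr(V_i)$. The kernel contributes at most $\calE$, because $V_i\preceq\hS_i$. Therefore
\[
\tr(V_t)=\tr(V_i)+\tr(\hS_t-\hS_i)-(t-i)\le k+3\calE .
\]
The triangle inequality finishes the proof. \qed

\subsection{Theorem~\ref{thm:regret}}\label{app:regret}

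The sequence $U_t$ increases, and $U_t\succeq\widetilde G_t-3\lambda I\succeq G_t-4\lambda I$. So $H_t\succeq G_t+\lambda I$, and $X_t=G_t-U_t$ satisfies $X_t\preceq4\lambda I$. Put $\Delta_t=U_t-U_{t-1}$. It is orthogonal to $\widetilde G_t-3\lambda I-U_t$, so
\[
\langle[X_t]_+,\Delta_t\rangle\ge\langle X_t,\Delta_t\rangle\ge\langle\widetilde G_t-\lambda I-U_t,\Delta_t\rangle=2\lambda\tr(\Delta_t).
\]
The function $F(X)=\frac12\|[X]_+\|_F^2$ is convex with gradient $[X]_+$. Also $G_t\succeq G_{t-1}$, since the square root is operator monotone. Hence
\[
F(X_{t-1})-F(X_t)\ge\big\langle[X_t]_+,\,\Delta_t-(G_t-G_{t-1})\big\rangle\ge2\lambda\tr(\Delta_t)-4\lambda\tr(G_t-G_{t-1}).
\]
Summing, with $F(X_0)=0\le F(X_T)$, gives $\tr(U_T)\le2\tr(G_T)$.

The rest is the usual AdaGrad argument. Projection is nonexpansive in $\|\cdot\|_{H_t}$, so
\[
\langle\nabla_t+b_t,\theta_t-\theta^*\rangle\le\frac{\|\theta_t-\theta^*\|_{H_t}^2-\|\theta_{t+1}-\theta^*\|_{H_t}^2}{2C}+\frac C2\|\nabla_t+b_t\|_{H_t^{-1}}^2 .
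\]
Because $H_t$ increases from $5\lambda I$, the first terms sum to at most $\frac C2(5\lambda+\tr(U_T))$. By \cite[Lemma 10]{DHS11}, $\sum_t\nabla_t^\top G_t^\dagger\nabla_t\le2\tr(G_T)$, where $\dagger$ denotes the pseudoinverse. Since $H_t\succeq G_t+\lambda I$ and $\nabla_t$ lies in the range of $G_t$, the second terms have expected sum at most
\[
\frac C2\Big(2\,\E\tr(G_T)+\frac{Tp\sigma_b^2}\lambda\Big)\le\frac C2\big(2\,\E\tr(G_T)+\lambda\big).
\]
Adding the two bounds and using $\E\langle b_t,\theta_t-\theta^*\rangle=0$ proves the theorem. \qed

\end{document}
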